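# Hierarchy-Free Minimax Rates for Parent-Gated Authorization Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parent-gated models predict whether a user will grant a permission to an AI agent by multiplying gates along a hierarchy of permissions. Each new permission brings a new gate, and the known risk bound grows with the number of gates. We ask whether the number of training users must grow as well. With $d$ Gaussian features and logistic gates of slope at most $B$, the required sample size grows linearly with the number of permissions until that number reaches about $e^{B^2/2}$, and then it stops growing. In high dimension, we determine the minimax risk over all hierarchies up to a factor of $B$ times a logarithm. It has three regimes. The main tool is a sharp inequality for the shares that individual gates contribute to a log-probability. The threshold $e^{B^2/2}$ persists for arbitrary Lipschitz gate networks. Cross-entropy minimization does not have this guarantee: at sample sizes where consistent estimation is possible, it can authorize almost everything.

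## 1 Introduction

A personal AI agent may need a separate permission for every file, account and operation that it touches, and these permissions depend on one another. Cui, Ding and Bi (2026) proposed to predict them from user features with a model called PATH. Each node of a directed acyclic graph (DAG) has a gate, and its authorization probability is that gate times the probabilities of its parents.

Their bound on the squared estimation error from $n$ users has order $\sqrt{c\log(K_Gn)/n}$. Here $c$ is the covering dimension of the whole vector of gates, and $K_G$ is a sensitivity constant of the graph. The bound also requires all predictions to stay away from zero and one. With $m$ permissions and a separate $d$-dimensional coefficient for each, $c$ has order $md$. Yet permissions can easily outnumber users. The real data in that paper have 447 nodes and 201 participants.

In this paper, *we ask whether a larger hierarchy really requires more users.* The answer is not obvious, because a single deep permission can depend on all $md$ coefficients.

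Two bodies of work bear on this question. The first studies products of gates. They appear as discrete-time survival functions (Cox, 1972) and in sum-softplus regression (Zhou, 2016), which allows infinitely many gates. Sample complexity under Gaussian features has been studied closely for a single logistic gate (Hsu and Mazumdar, 2024; Chen and Mazumdar, 2026). At the other extreme, unboundedly many hard gates describe arbitrary convex sets, which need $2^{\Omega(\sqrt d)}$ examples (Klivans, O'Donnell and Servedio, 2008). We know of no minimax rate for unboundedly many soft gates.

The second studies sparsification. Maurey's method replaces a convex combination by a random sample of its terms (Pisier, 1981; Barron, 1993). Soft covering gives exponents for such sampling in terms of the information measure of Sibson (1969); see Hayashi (2006) and Yagli and Cuff (2019). De et al. (2024) and Nadimpalli (2026) sparsify suprema of Gaussian processes.

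These results leave two difficulties. First, they rely on a normalization, such as a bounded total weight or Gaussian width. The same holds for the related problem of estimating Gaussian mixtures (Doss et al., 2023). Parent gating has no normalization, since intercepts are free and a gate can be counted exponentially many times. Second, the learner sees the decisions at ancestor nodes, and a lower bound must allow for this information.

We handle the first difficulty by approximating the log-probability in relative error, using a new inequality that holds for all weights. We handle the second with a chain on which the ancestor labels reveal little. The sampling step is Maurey's, with weights as in soft covering. The hard instances are soft versions of Nazarov's (2003) random polytopes. Their phase transitions reflect those of the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005).

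Section 2 describes the problem and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Proposed Problem and Method

### 2.1 Problem Setup

The hierarchy is a finite DAG whose roots are always authorized. Let $J$ be the set of nonroot nodes and $m=|J|$. A user has features $X\in\mathbb R^d$ and decisions $Y\in\{0,1\}^J$, with $Y_j\le Y_k$ whenever $k$ is a parent of $j$. We see $Y_j$ only if an indicator $O_j$ equals one. The target is $\eta_j(x)=\mathbb P(Y_j=1\mid X=x)$.

Node $k$ has a gate $q_k(x)=\sigma(b_k+g_k(x))$, where $\sigma$ is the sigmoid, $b_k\in\mathbb R$ is unrestricted, and $g_k$ belongs to a class $\mathcal G$. We study targets of the form
$$\eta_j(x)=\prod_{k\in J}q_k(x)^{a_{kj}},\qquad a_{kj}\ge0. \tag{1}$$
This form covers both models used by Cui, Ding and Bi (2026).

- In the parent-gated recursion, $a_{kj}$ is the number of directed paths from $k$ to $j$.
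- In the *top-down sampling* of their first simulation, a node whose parents are all authorized is authorized with probability $q_j(X)$, using an independent coin. Then $a_{kj}=1$ if $k$ is $j$ or an ancestor of $j$, and $a_{kj}=0$ otherwise.

The two models have the same targets on a chain.

Write $\gamma=N(0,I_d)$, let $\|\cdot\|_r$ be the $L^r(\gamma)$ norm, and put $\|\cdot\|=\|\cdot\|_2$. The loss is
$$d_2(\widehat p,\eta)^2=\frac1m\sum_{j\in J}\|\widehat p_j-\eta_j\|^2 .$$
From now on, $c$ and $C$ are positive universal constants that may change between appearances.

### 2.2 The Proposed Method

The estimator does not try to recover the gates. Let $\mathcal P_K$ be the set of products of at most $K$ factors $\sigma(b+g)^a$, with $a>0$, $b\in\mathbb R$ and $g\in\mathcal G$. Let $\mathcal N_K$ be the finite net of $\mathcal P_K$ constructed in Section A.3.

First, for each node separately, compute
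$$\widetilde p_j\in\arg\min_{p\in\mathcal N_K}\sum_{i=1}^nO_{ij}\{Y_{ij}-p(X_i)\}^2 .$$
Second, let $\widehat p(x)$ be the Euclidean projection of $\widetilde p(x)$ onto the convex set of vectors in $[0,1]^J$ in which no child exceeds a parent. Thresholding $\widehat p$ at any common level then produces no hierarchy violations.

## 3 Theoretical Analysis

We first show that any product of gates is close to a short product. We then derive a risk bound and a nearly matching lower bound, and finally examine cross-entropy training.

### 3.1 Setup and Assumptions

**Assumption 1.** The $n$ users are i.i.d., $X\sim\gamma$, and $\eta$ has the form (1). The vector $O$ is independent of $(X,Y)$, and $\mathbb P(O_j=1)\ge\pi>0$ for every $j$.

The coordinates of $O$ may be dependent, as they are when skipping a node also skips its descendants.

**Assumption 2.** Every $g\in\mathcal G$ is $B$-Lipschitz and has mean zero under $\gamma$, where $B\ge1$. There are $D\ge1$ and $M\ge3B$ such that $\mathcal G$ contains an $\epsilon$-net in $L^2(\gamma)$ of size at most $(M/\epsilon)^D$, for every $\epsilon\in(0,1]$.

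Thus $D$ measures the complexity of one gate. For *logistic gates*, $\mathcal G=\{x\mapsto\beta^\top x:|\beta|\le B\}$, and we take $D=d$ and $M=3B$. Let
$$N=n\pi/D,$$
and assume $N\ge1$. Our rate is
$$\rho_B(N)=\min_{0\le t\le1}e^{tB^2/2}N^{-t/(1+t)}=
\begin{cases}
1,&N\le e^{B^2/2},\\
\exp\{-\tfrac12(\sqrt{2\log N}-B)^2\},&e^{B^2/2}\le N\le e^{2B^2},\\
e^{B^2/2}N^{-1/2},&N\ge e^{2B^2}.
\end{cases}$$

### 3.2 Theoretical Results

A product of gates can be written as $e^{-u}$, where $u=\sum_kh_k$ and $h_k=-a_k\log q_k$. We call $S_k=h_k/u$ the *share* of gate $k$. Shares sum to one, so their $L^1$ norms do as well. The first theorem controls their higher moments.

**Theorem 1.** *Let $h_1,\dots,h_L$ be positive functions on $\mathbb R^d$ with $B$-Lipschitz logarithms. Put $u=\sum_kh_k$ and $S_k=h_k/u$, and let $t\ge0$.*

*(a) If $u$ is convex, then*
$$\sum_{k=1}^L\|S_k\|_{1+t}\le e^{tB^2/2}.$$
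*No smaller constant works for all $L$ and $d$.*

*(b) Without convexity, and with $\mu_k=\mathbb ES_k(X)$,*
$$\mathbb E\log\sum_{k=1}^L\mu_k^{-t}S_k(X)^{1+t}\le t(1+t)^2B^2/2 .$$

Treating each share separately gives part (a) only with $2B$ in place of $B$, which multiplies the exponent by four. The proof instead uses the fact that the law proportional to $e^{-\lambda u}\gamma$ is at least as log-concave as $\gamma$. For $\lambda=1$, this is the feature law of the users who grant the permission.

**Corollary 1.** *Suppose every $g\in\mathcal G$ is $B$-Lipschitz. Let $A_K$ be the supremum of $\inf_{p'\in\mathcal P_K}\|p-p'\|^2$ over all $p\in\bigcup_L\mathcal P_L$.*

*(a) If every $g\in\mathcal G$ is concave, as for logistic gates, then*
$$A_K\le4\min_{0\le t\le1}K^{-t}e^{t(1+t)B^2/2}.$$

*(b) In general, the same bound holds with $2B$ in place of $B$. Moreover, $A_K\le5e^{-c\delta^4B^2}$ whenever $0<\delta\le1$ and $K\ge e^{(1+\delta)B^2/2}$.*

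Thus about $e^{B^2/2}$ gates can stand in for any number of ancestors. This leads to a risk bound.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Each bound below holds on every hierarchy, for a suitable deterministic choice of $K$.*

*(a) If every $g\in\mathcal G$ is concave, then*
$$\mathbb E\,d_2(\widehat p,\eta)^2\le C\min\{m/N,\ \rho_B(N)\}\log(MN).$$

*(b) In general, the same bound holds with $\rho_{2B}$ in place of $\rho_B$. Moreover, if $0<\delta\le1$ and $N\ge e^{(1+\delta)B^2/2}$, then*
$$\mathbb E\,d_2(\widehat p,\eta)^2\le Ce^{-c\delta^4B^2}\log(MN).$$

Theorem 2 needs no sensitivity constant and no floor on the probabilities, and its bounds stay finite as $m\to\infty$.

For the lower bound, let $R_m$ be the minimax value of $\mathbb E\,d_2^2$ in the following special case. The hierarchy is a chain with $m$ nonroot nodes, and labels are sampled top-down with logistic gates. Each user's labels are all observed with probability $\pi$, and all missing otherwise.

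**Theorem 3.** *There is a universal $B_0$ such that the following hold for $B\ge B_0$ and $d\ge B^8$.*

*(a) If $N\le d^{B^2/200}$, then $\liminf_{m\to\infty}R_m\ge c\,\rho_B(N)/B$.*

*(b) If $1/2\le\alpha<1$ and $N\le c\min\{m,e^{\alpha^2B^2/2}\}$, then $R_m\ge c(1-\alpha)$.*

Part (b) and Theorem 2 answer our question. The number of observed users needed for small error grows like $md$ until $m$ is about $e^{B^2/2}$, and further permissions do not increase it. Part (a) identifies the rate beyond this threshold.

**Corollary 2.** *Let $R^*$ be the supremum over hierarchies of the minimax risk under Assumption 1 with logistic gates. Under the conditions of Theorem 3(a),*
$$c\,\rho_B(N)/B\le R^*\le C\rho_B(N)\log(3BN).$$
*In particular, let $B\to\infty$ with $d\ge B^8$ and $\log N\sim\lambda B^2/2$, where $\lambda>0$ is fixed. Then $R^*$ stays bounded away from zero if $\lambda<1$, and*
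$$-\frac{2}{B^2}\log R^*\longrightarrow
\begin{cases}(\sqrt\lambda-1)^2,&1\le\lambda\le4,\\ \lambda/2-1,&\lambda\ge4.\end{cases}$$

For fixed $B\ge B_0$, the risk in the range of Theorem 3(a) is $\sqrt{d/(n\pi)}$ up to a logarithm. So a square-root rate in $n$ cannot be improved uniformly over hierarchies, whereas the dependence on $m$ can be removed.

Removing it requires a change of estimator. Cui, Ding and Bi (2026) analyze approximate minimizers of the binary cross-entropy (BCE), averaged over users and nodes.

**Theorem 4.** *Fix $B\ge1$. Let $d\to\infty$ and $n/d\to\infty$, with $\log n=o(d^{1/3})$. Take a chain with $m=n$ nonroot nodes. Sample labels top-down with every gate equal to the constant $4^{-1/n}$, and observe them all. Let $\bar p$ be any parent-gated model with logistic gates whose empirical BCE is within $o(1)$ of the infimum over such models. Then*
$$\frac1m\sum_{j}\int(1-\bar p_j)\,d\gamma\longrightarrow0\quad\text{in probability}.$$

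The fitted model therefore grants almost every permission to almost every new user. Half of the true probabilities are at most $1/2$, so $d_2(\bar p,\eta)^2\ge1/8-o_{\mathbb P}(1)$. On the same data, the risk of $\widehat p$ tends to zero by Theorem 2.

## 4 Discussion

Under Gaussian features, the statistical cost of a permission hierarchy is capped by the steepness of its gates. The cap does not depend on depth, on the number of parents, or on repeated counting of shared ancestors.

Several limits remain. The estimator searches an exponentially large net, so we make no computational claim and report no experiments. The lower bounds require large $B$ and $d$. Theorem 3(a) uses chains much longer than $n$, and the exact rate for intermediate $m$ is left open. Finally, Theorem 2(b) gives a hierarchy-free bound for a network only when $B$, $D$ and $M$ do not grow with the hierarchy. We have not verified this for the Transformer in PATH, whose gates read the embeddings of all ancestors.

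## Supplementary Material

We use four standard facts.

**(F1)** If $\nu$ is a probability measure proportional to $e^{-U}\gamma$ with $U$ convex, then
$$\operatorname{Ent}_\nu(Q):=\mathbb E_\nu\Big[Q\log\frac{Q}{\mathbb E_\nu Q}\Big]\le\tfrac12\mathbb E_\nu\big[Q|\nabla\log Q|^2\big]$$
for positive, integrable, locally Lipschitz $Q$. Under $\gamma$, an $L$-Lipschitz function has variance at most $L^2$, and it exceeds its mean by $y$ with probability at most $e^{-y^2/(2L^2)}$ (Bakry and Émery, 1985; Ledoux, 2001).

**(F2)** For independent centered $\zeta_i$ and $1\le r\le2$, we have $\mathbb E|\sum_i\zeta_i|^r\le2\sum_i\mathbb E|\zeta_i|^r$ (von Bahr and Esseen, 1965).

**(F3)** A polynomial $P$ of degree at most $r$ satisfies $\|P\|_4\le3^{r/2}\|P\|_2$. If $H_i$ are the orthonormal Hermite polynomials and $Z,Z'$ are jointly standard Gaussian with correlation $\kappa$, then $\mathbb E[H_i(Z)H_l(Z')]=\kappa^i\mathbf 1\{i=l\}$ (Janson, 1997).

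**(F4)** If $L$ laws have pairwise Kullback–Leibler (KL) divergences at most $\kappa$, every test among them has average error probability at least $1-(\kappa+\log2)/\log L$ (Fano's inequality; Tsybakov, 2009).

## A Proofs of Theorems 1 and 2 and Corollary 1

### A.1 Proof of Theorem 1

Let $\nu$ be as in (F1), and let $\log h$ be $B$-Lipschitz. Herbst's argument gives
$$\frac{d}{dr}\log\|h\|_{L^r(\nu)}=\frac{\operatorname{Ent}_\nu(h^r)}{r^2\,\mathbb E_\nu h^r}\le\frac{B^2}2 .$$
Therefore
$$\|h\|_{L^{1+t}(\nu)}\le e^{tB^2/2}\,\mathbb E_\nu h. \tag{S.1}$$

*(a)* Put $r=1+t$, $Z(\lambda)=\mathbb Ee^{-\lambda u(X)}$ and $\nu_\lambda=e^{-\lambda u}\gamma/Z(\lambda)$. Since $u$ is convex, (S.1) applies to $\nu_{r\lambda}$. Hence
$$\sum_k\|h_ke^{-\lambda u}\|_r=Z(r\lambda)^{1/r}\sum_k\|h_k\|_{L^r(\nu_{r\lambda})}\le e^{tB^2/2}Z(r\lambda)^{1/r}\,\mathbb E_{\nu_{r\lambda}}u .$$
Because $\mathbb E_{\nu_{r\lambda}}u=-Z'(r\lambda)/Z(r\lambda)$, the right side equals $-e^{tB^2/2}\frac{d}{d\lambda}Z(r\lambda)^{1/r}$.

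Now $S_k=\int_0^\infty h_ke^{-\lambda u}\,d\lambda$, and $Z$ decreases from 1 to 0. Minkowski's integral inequality proves the bound.

For sharpness, take $L=d$ and $h_k(x)=e^{Bx_k}$. By symmetry the sum equals $\|d\cdot S_1\|_r$. As $d\to\infty$, the law of large numbers gives $d\cdot S_1\to e^{BX_1-B^2/2}$ almost surely, where $X_1$ is the first coordinate. This limit has norm $e^{tB^2/2}$, and Fatou's lemma applies.

*(b)* For $0\le\tau\le t$, put
$$\iota_k=\log\frac{S_k}{\mu_k},\qquad\Lambda_\tau=\log\sum_kS_ke^{\tau\iota_k},\qquad Q_k=S_ke^{\tau\iota_k-\Lambda_\tau}.$$
Then $\Lambda_0=0$ and $\partial_\tau\Lambda_\tau=\sum_kQ_k\iota_k$. Since $\mathbb Ee^{\iota_k}=1$, the variational formula for entropy gives $\mathbb E[Q_k\iota_k]\le\operatorname{Ent}_\gamma(Q_k)$.

The vector $(Q_k)$ is the softmax of the functions $f_k=(1+\tau)\log h_k-\tau\log\mu_k$, which are $(1+\tau)B$-Lipschitz. By (F1), and because a variance is at most a second moment,
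$$\mathbb E\,\partial_\tau\Lambda_\tau\le\frac12\,\mathbb E\sum_kQ_k\Big|\nabla f_k-\sum_lQ_l\nabla f_l\Big|^2\le\frac{(1+\tau)^2B^2}2 .$$
Integrating over $\tau\in[0,t]$ bounds $\mathbb E\Lambda_t$ as claimed. ∎

### A.2 Proof of Corollary 1

Let $\ell(z)=\log\log(1+e^{-z})$. This function is decreasing, and it is 1-Lipschitz because $\log(1+y)\ge y/(1+y)$. Write $p=e^{-u}$, where $u=\sum_kh_k$ and $h_k=a_ke^{\ell(b_k+g_k)}$ with $a_k>0$. The empty product needs no approximation. Each $\log h_k$ is $B$-Lipschitz, and $h_k$ is convex if $g_k$ is concave.

Given a positive probability vector $\mu$, draw $k_1,\dots,k_K$ independently from it. Put
$$u'=\frac1K\sum_{i=1}^K\frac{h_{k_i}}{\mu_{k_i}},\qquad p'=e^{-u'}\in\mathcal P_K .$$
For $z\ge0$ we have $|e^{-zu}-e^{-u}|\le|z-1|$. For $z\ge1$ this follows from $ue^{-u}\le1$, and for $z\le1$ from $e^{-zu}\le1-z+ze^{-u}$. Thus $|p-p'|\le\min\{1,|u'/u-1|\}$.

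At a fixed $x$, the ratio $u'/u$ is an average of $K$ independent copies of $\zeta=S_{k_1}/\mu_{k_1}$. This variable is nonnegative with mean one, so $\mathbb E|\zeta-1|^{1+t}\le2\mathbb E\zeta^{1+t}$. For $0\le t\le1$, (F2) bounds the expectation over the draws:
$$\mathbb E\{p(x)-p'(x)\}^2\le\min\Big\{1,\ 4K^{-t}\sum_k\mu_k^{-t}S_k(x)^{1+t}\Big\}. \tag{S.2}$$

Choose $\mu_k$ proportional to $\|S_k\|_{1+t}$. The integral of (S.2) is then at most $4K^{-t}(\sum_k\|S_k\|_{1+t})^{1+t}$, and Theorem 1(a) proves part (a). In general, $\log S_k$ is $2B$-Lipschitz, so (S.1) under $\gamma$ gives $\sum_k\|S_k\|_{1+t}\le e^{t(2B)^2/2}$. This proves the first claim of (b).

For the second claim, choose $\mu_k=\mathbb ES_k$ and $t=\delta/6$, so that $(1+t)^2\le1+\delta/2$. The sum in (S.2) is $e^{\Lambda_t}$, and $\Lambda_t$ is $4B$-Lipschitz. Theorem 1(b) gives $t\log K-\mathbb E\Lambda_t\ge2y$ with $y=\delta^2B^2/48$. By (F1), the integral of (S.2) is at most
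$$4e^{-y}+e^{-y^2/(32B^2)}\le5e^{-c\delta^4B^2}.\qquad∎$$

### A.3 Proof of Theorem 2

**Step 1: construct the net.** The function $\ell$ is concave, because $e^{\ell(z)}=\int_z^\infty\sigma(-y)\,dy$ is the tail integral of a log-concave function. Each factor can be written as
$$\sigma(b+g)^a=\chi(r+\ell_b(g)),\qquad\chi(y)=\exp(-e^y),\qquad\ell_b(z)=\ell(b+z)-\ell(b),$$
where $r=\log a+\ell(b)$. Both $\chi$ and $\ell_b$ are 1-Lipschitz.

Fix $\epsilon\in(0,1]$ and put $T=B/\epsilon$. Replacing $g$ by an element of its net costs $\epsilon$ in $L^2$. By (F1) and Chebyshev's inequality, the set $\{|g|>T\}$ has measure at most $\epsilon^2$, so ignoring it costs another $\epsilon$.

For $|z|\le T$ we have $|\ell_b(z)|\le T$. We may therefore clip $r$ to $[-2T,2T]$ and round it to an $\epsilon$-grid, at uniform cost $2\epsilon$.

To discretize $b$, put $\Gamma(b)=\ell(b+T)-\ell(b-T)\in[-2T,0]$. Since $\ell'$ is monotone, for $|z|\le T$,
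$$|\ell_b(z)-\ell_{b'}(z)|\le\int_{-T}^T|\ell'(b+y)-\ell'(b'+y)|\,dy=|\Gamma(b)-\Gamma(b')| .$$
So $2T/\epsilon+1$ values of $b$ suffice, at cost $\epsilon$.

The factors thus have a $5\epsilon$-net of size at most $C(B/\epsilon^2)^2(M/\epsilon)^D$. Errors add in a product of $[0,1]$-valued functions. For $K\le2N$, taking $\epsilon=1/(KN)$ gives a $(5/N)$-net $\mathcal N_K$ of $\mathcal P_K$ with
$$\log|\mathcal N_K|\le CKD\log(MN).$$

**Step 2: bound the least-squares error.** Fix $j$. For $p\in\mathcal N_K$, put
$$W_p=O_j\big[\{Y_j-p(X)\}^2-\{Y_j-\eta_j(X)\}^2\big],\qquad\epsilon_p=\mathbb P(O_j=1)\,\|p-\eta_j\|^2 .$$
Then $|W_p|\le1$, $\mathbb EW_p=\epsilon_p$ and $\mathbb EW_p^2\le4\epsilon_p$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{-W_p/8}\le e^{-\epsilon_p/16}$. By Jensen's inequality,
$$\mathbb E\max_{p\in\mathcal N_K}\Big\{\frac{n\epsilon_p}{16}-\frac18\sum_{i=1}^nW_{p,i}\Big\}\le\log|\mathcal N_K| .$$
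Since $\widetilde p_j$ minimizes $\sum_iW_{p,i}$, we get $\mathbb E\epsilon_{\widetilde p_j}\le2\min_p\epsilon_p+16\log|\mathcal N_K|/n$. Hence
$$\mathbb E\|\widetilde p_j-\eta_j\|^2\le C\Big\{\inf_{p\in\mathcal P_K}\|p-\eta_j\|^2+\frac KN\log(MN)\Big\}. \tag{S.3}$$
The vector $\eta(x)$ belongs to the convex set onto which we project. So the projection does not increase $d_2$.

**Step 3: choose $K$.** If $m\le N$, the choice $K=m$ makes the infimum in (S.3) zero. If $m>N$, then $m/N$ exceeds $\rho_B(N)$ and plays no role.

Next let $t$ attain $\rho=\rho_B(N)$, and take $K=\lceil N\rho\rceil$. Since $1\le N\rho\le N$, we have $K\le2N\rho\le2N$. Direct substitution gives $K^{-t}e^{t(1+t)B^2/2}\le\rho$. Corollary 1(a) and (S.3) prove (a). The same choice with $2B$ proves the first claim of (b).

For the second claim, take $K=\lceil e^{(1+\delta/2)B^2/2}\rceil$. Then $K/N\le2e^{-\delta B^2/4}$, and Corollary 1(b) applies with $\delta/2$. ∎

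## B Proofs of Theorem 3 and Corollary 2

### B.1 Construction and Testing Bound

Let $s\ge s_0$, where $s_0$ is a large universal constant, and let $v_0\ge s/2$. With $Z_0\sim N(0,1)$, define
$$w(y)=e^{s(y-v_0)},\qquad v=\min\{v_0,2s\},\qquad\psi=e^{v^2/2-vv_0},\qquad\omega=\mathbb E\min\{w(Z_0),1\}.$$
Let $I=[v,v+1/s]$ and $P_I=\mathbb P(Z_0\in I)$. Then $w(v)\le1$ and $P_I\ge ce^{-v^2/2}/s$. Also $\psi=\mathbb Ew(Z_0)^{v/s}=w(v)^2e^{-v^2/2}$, with $v/s\le2$. It follows that
$$\mathbb E\min\{w(Z_0),1\}^2\le\psi,\qquad\omega\ge w(v)^2P_I\ge c\psi/s. \tag{S.4}$$

Suppose that $d$ and an integer $K\ge1$ satisfy
$$d\ge s^8,\qquad K\le d^{s^2/160},\qquad K\omega\le1/100. \tag{S.5}$$
Split $x=(z,x')$ into blocks of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Random signs and Hoeffding's inequality show that $\mathbb R^r$ contains $\lfloor e^{r\kappa^2/4}\rfloor$ unit vectors whose pairwise inner products are at most $\kappa$ in absolute value. We can therefore fix:

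- unit vectors $e_1,\dots,e_K$ in the first block, with $\kappa=d^{-1/4}$;
- a set $\Theta$ of $\lfloor e^{d/32}\rfloor$ unit vectors in the second block, with $\kappa=1/2$.

For $\theta\in\Theta^K$, put
$$w_k=w(e_k^\top z),\qquad V_k=e^{\theta_k^\top x'-1/2},\qquad h_k=w_kV_k .$$
Each $\log h_k$ is affine with slope $\sqrt{s^2+1}$. Let $F(h)$ be either $1/(1+h)$ or $e^{-\tau h}$ with $\tau\in[1/2,1]$. For a constant $a\in[1/e,1]$, define $p_\theta=a\prod_kF(h_k)$.

**Theorem S.1.** *Assume (S.5). Suppose the data have laws $P_\theta$ with $\mathrm{KL}(P_\theta\|P_{\theta'})\le d/200$ whenever $\theta$ and $\theta'$ differ in one entry. For $\theta$ uniform on $\Theta^K$, every estimator $\check p$ satisfies $\mathbb E\|\check p-p_\theta\|^2\ge cK\psi/s$.*

**Proof.**

**Step 1: construct nearly orthogonal tests.** Let $\phi_0=\mathbf 1_I/\sqrt{P_I}$. Let $\phi_1$ be its Gaussian $L^2$ projection onto polynomials of degree at most $s^2/40$, and put $\phi=\phi_0-\phi_1$. Hölder's inequality gives $\|\phi_1\|^2\le\|\phi_0\|_{4/3}\|\phi_1\|_4$. Using (F3) and $P_I\le e^{-s^2/8}$,
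$$\|\phi_1\|\le3^{s^2/80}P_I^{1/4}\le e^{-s^2/60}. \tag{S.6}$$

The function $\phi$ has norm at most one and only Hermite degrees above $s^2/40$. By (F3), the functions $\phi(e_k^\top z)$ have pairwise inner products at most $d^{-s^2/160}\le1/K$ in absolute value. Their Gram matrix therefore has norm at most 2. Define $\Pi_kf(x')=\mathbb E[f(Z,x')\phi(e_k^\top Z)]$, with $Z$ standard Gaussian in the first block. Then
$$\sum_k\|\Pi_kf\|^2\le2\|f\|^2. \tag{S.7}$$

**Step 2: separate the alternatives.** Let $\theta'$ differ from $\theta$ only in entry $k$, and write $V_k'$ for the changed factor. Then
$$\Delta:=p_{\theta'}-p_\theta=Q\,\{F(w_kV_k')-F(w_kV_k)\},\qquad Q=a\prod_{l\ne k}F(h_l).$$
The event $\{1\le\theta_k^\top x'\le2,\ -1\le\theta_k'^\top x'\le0\}$ has probability at least $2c_1$, for a universal $c_1>0$. Let $\mathcal E$ be its intersection with $\{\sum_{l\ne k}V_l\le K/c_1\}$. By Markov's inequality, $\mathcal E$ has probability at least $c_1$. Fix $x'\in\mathcal E$.

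For $l\ne k$, write $e_l^\top Z=\kappa_l\,e_k^\top Z+U_l$, where $|\kappa_l|\le s^{-2}$ and $U_l$ is independent of $e_k^\top Z$. The first summand is nonnegative with probability at least $1/2$, so $\mathbb E\min\{w(U_l),1\}\le2\omega$.

Now condition on $e_k^\top Z=y\in I$. Since $|s\kappa_ly|\le3$, the conditional mean of $\min\{w_l,1\}$ is at most $2e^3\omega\le41\omega$. Hence
$$\mathbb E\Big[\sum_{l\ne k}(1+c_1V_l)\min\{w_l,1\}\ \Big|\ e_k^\top Z=y\Big]\le82K\omega\le0.82 .$$
With conditional probability at least $0.18$, this sum is less than one. In that case $w_l<1$ for every $l\ne k$, and $\sum_{l\ne k}h_l<1/c_1$. Since $F(h)\ge e^{-h}$, we obtain $\mathbb E[Q\mid e_k^\top Z=y]\ge c$.

On $\mathcal E$ we have $V_k-V_k'\ge1$ and $V_k\le5$. For $y\in I$ we also have $w(v)\le w(y)\le e$, so $F(w_kV_k')-F(w_kV_k)\ge c\,w(v)$. By (S.4),
$$\mathbb E[\Delta(Z,x')\,\phi_0(e_k^\top Z)]\ge c\,w(v)\sqrt{P_I}\ge c\sqrt{\psi/s}.$$
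For every $z$ we have $|\Delta(z,x')|\le5\min\{w_k,1\}$. By (S.4) and (S.6), the corresponding expectation with $\phi_1$ is at most $5\sqrt\psi\,e^{-s^2/60}$ in absolute value. For large $s_0$, it follows that $\Pi_k\Delta\ge c\sqrt{\psi/s}$ on $\mathcal E$. Therefore $\|\Pi_k\Delta\|^2\ge c\psi/s$.

**Step 3: apply Fano's inequality.** Condition on all entries of $\theta$ except the $k$th. By Step 2, the $|\Theta|$ possible functions $\Pi_kp_\theta$ have pairwise squared distances at least $c\psi/s$. By (F4), the one nearest to $\Pi_k\check p$ is wrong with probability at least $1/2$. Hence $\mathbb E\|\Pi_k(\check p-p_\theta)\|^2\ge c\psi/s$. Sum over $k$ and use (S.7). ∎

### B.2 Proof of Theorem 3(a)

**Step 1: choose the parameters.** Take $s=\sqrt{B^2-1}$ and $N_1=\max\{C_1N,e^{s^2/2}\}$, where $C_1$ is a large universal constant. As $v_0$ increases from $s$, $\psi$ decreases continuously from $e^{-s^2/2}$ to zero. Choose $v_0\ge s$ with $\psi=1/N_1$, and put $K=\lfloor1/(100\omega)\rfloor$. By (S.4), $K\le CsN_1$. So (S.5) holds when $B_0$ is large.

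Since $\omega\le\mathbb Ew(Z_0)=e^{s^2/2-sv_0}\le e^{-s^2/2}$, we have $K\ge ce^{sv_0-s^2/2}$. Put $t=v/s-1\in[0,1]$. The equation $\psi=1/N_1$ reads
$$sv_0=\frac{\log N_1}{1+t}+\frac{(1+t)s^2}2 .$$
Therefore
$$K\psi\ge ce^{ts^2/2}N_1^{-t/(1+t)}\ge c\rho_s(N_1)=c\rho_s(C_1N)\ge c\rho_B(N).$$

**Step 2: treat a limiting experiment.** Put $h_0=1$ and $u_\theta=\sum_{k=0}^Kh_k$. Suppose that user $i$ has an exponential variable $L_i$ of rate $u_\theta(X_i)$, which is observed with probability $\pi$.

The sum of the two KL divergences between exponential laws of rates $u$ and $u'$ is $(u-u')^2/(uu')$. When only $\theta_k$ changes, $uu'\ge\max\{1,w_k^2V_kV_k'\}$. So this sum is at most
$$\min\{w_k,1\}^2\,(V_k-V_k')^2\max\{1,1/(V_kV_k')\}.$$
By independence of the two blocks and (S.4), its mean is at most $C\psi$. The divergence for the whole sample is at most $Cn\pi\psi\le Cd/C_1\le d/200$.

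By Theorem S.1, for every $\tau\in[1/2,1]$, the Bayes risk of estimating $e^{-\tau u_\theta}$ in this experiment is at least $c\rho_B(N)/B$.

**Step 3: realize the experiment on a chain.** Give each node $j\in\{1,\dots,m\}$ an independent uniform type $k_j\in\{0,\dots,K\}$, and set
$$q_j=\{1+(K+1)h_{k_j}/m\}^{-1}.$$
This is a logistic gate of slope at most $B$. Together with uniform $\theta$, the types define a prior on the model.

The labels of user $i$ are determined by the first denied node $T_i\in\{1,\dots,m,\infty\}$. In the limiting experiment, put $T_i'=\lceil mL_i\rceil$ if $L_i\le1$, and $T_i'=\infty$ otherwise.

Fix $\theta$ and $X_1,\dots,X_n$. The constants in $O(\cdot)$ below may depend on these and on $K$, but not on $m$. Consider a vector $(t_i)$ whose finite entries are distinct. Averaged over types, the probability that $(T_i)=(t_i)$ is the product over $j$ of
$$\mathbb E_{k_j}\Big[\prod_{i:t_i>j}q_j(X_i)\prod_{i:t_i=j}\{1-q_j(X_i)\}\Big].$$
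The probability that $(T_i')=(t_i)$ is the same product with $e^{-u_\theta/m}$ in place of $q_j$.

We have $\mathbb E_{k_j}(K+1)h_{k_j}=u_\theta$. So the ratio of the $j$th factors is $1+O(m^{-2})$ if no $t_i$ equals $j$. It is $1+O(m^{-1})$ for the other indices $j$, of which there are at most $n$. The ratio of the products is thus $1+O(m^{-1})$, uniformly in $(t_i)$. Ties among the finite $T_i'$ have probability $O(m^{-1})$.

The two conditional laws are therefore at total variation distance $O(m^{-1})$. By bounded convergence, the distance between the two joint laws of $\theta$ and the data tends to zero.

For fixed $x$ and $\theta$, the variable $-\log\eta_j(x)$ has mean $ju_\theta(x)/m+O(m^{-1})$ and variance $O(m^{-1})$ over the types, uniformly in $j$. Bounded convergence gives
$$\max_j\mathbb E\|\eta_j-e^{-ju_\theta/m}\|^2\to0 .$$
Estimators may be clipped to $[0,1]$, so all losses are bounded. By Step 2, every node $j\ge m/2$ has Bayes risk at least $c\rho_B(N)/B-o(1)$, uniformly in $j$. Averaging over nodes completes the proof. ∎

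### B.3 Proof of Theorem 3(b)

Put $K=\lfloor\min\{m,e^{\alpha^2B^2/2}\}/200\rfloor$. A small constant in the hypothesis makes $K/N$ as large as needed, and hence also $K$, because $N\ge1$.

Take $v_0=\alpha s$, so that $v=\alpha s$ and $\psi=e^{-\alpha^2s^2/2}$. Then
$$c\psi/s\le\omega\le\mathbb Ew(Z_0)^\alpha=\psi .$$
By continuity, some $s\ge s_0$ has $K\omega=1/100$. For this $s$ we have $e^{\alpha^2s^2/2}\le100K\le e^{\alpha^2B^2/2}/2$, so $s^2+1\le B^2$. Also $K\le Cse^{s^2/2}$, so (S.5) holds.

Give the first $K$ nodes the logistic gates $q_k=1/(1+h_k)$. Give the other nodes constant gates whose product is at least $1/2$. For every $j\ge K$, the target $\eta_j$ then has the form $p_\theta$.

The labels are a function of independent coins, one for each user and node. Changing $\theta_k$ affects one coin per user. The KL divergence for that coin is at most
$$|q_k-q_k'|\,|\log(V_k/V_k')|\le\min\{w_k,1\}\,(1+|V_k-V_k'|)\,|\log(V_k/V_k')| ,$$
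whose mean is at most $C\omega$. The divergence for the sample is at most $Cn\pi\omega\le CdN/K\le d/200$. At least half of the nodes have $j\ge K$, so Theorem S.1 gives $R_m\ge cK\psi/s$.

Finally, the Gaussian tail bound gives
$$\omega=\mathbb P(Z_0>v)+e^{s^2/2-sv}\,\mathbb P(Z_0>s-v)\le\psi\Big(\frac1v+\frac1{s-v}\Big)=\frac{\psi}{s\alpha(1-\alpha)} .$$
Hence $K\psi/s\ge(1-\alpha)/200$. ∎

### B.4 Proof of Corollary 2

The two inequalities follow from Theorems 2(a) and 3(a). In the stated limit, $N\le d^{B^2/200}$ holds eventually, and both $B$ and $\log(3BN)$ are $e^{o(B^2)}$. The formula for $\rho_B$ then gives the exponents. For $\lambda<1$, apply Theorem 3(b) with large $m$ and a fixed $\alpha\in[1/2,1)$ such that $\alpha^2>\lambda$. ∎

## C Proof of Theorem 4

**Step 1: the infimum of the empirical BCE tends to zero.** Let $k=\lceil\log n\rceil$, and let $\mathcal I_j$ be the set of users whose first denied node is $j$. With probability tending to one,
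$$\max_j|\mathcal I_j|\le k,\qquad d/2\le|X_i|^2\le2d,\qquad|X_i^\top X_l|\le\frac d{10k}$$
for all $i\ne l$. Indeed, union bounds give a failure probability of at most
$$n(\log4)^k/k!+2ne^{-cd}+2n^2e^{-d/(400k^2)},$$
and $k^3=o(d)$.

On this event, $\Sigma_j=\sum_{i\in\mathcal I_j}X_i$ satisfies $|\Sigma_j|^2\le4dk$. Give node $j$ the logit
$$f_j(x)=\frac{B\,(d/4-\Sigma_j^\top x)}{2\sqrt{dk}},$$
which has slope at most $B$. Put $\lambda=0.075B\sqrt{d/k}$. Then $f_j(X_i)\le-\lambda$ for $i\in\mathcal I_j$, and $f_j(X_i)\ge\lambda$ otherwise.

Under this model, a positive label has loss at most $ne^{-\lambda}$, and a negative label has loss at most $e^{-\lambda}$. Both tend to zero. So the empirical BCE of $\bar p$ tends to zero in probability.

**Step 2: a small empirical BCE forces authorization.** Each user grants every permission with probability $1/4$, independently of the features. With probability tending to one, at least $n/5$ users do so. Since $n/d\to\infty$, their mean feature vector $\bar X$ also satisfies $|\bar X|\le1$ with probability tending to one.

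The function $u_j=-\log\bar p_j$ is convex. By Jensen's inequality, $m^{-1}\sum_ju_j(\bar X)$ is at most five times the empirical BCE, so it tends to zero in probability.

Each summand $h=-\log\sigma(b+\beta^\top x)$ of $u_j$ satisfies $h(x)\le h(\bar X)e^{|\beta^\top(x-\bar X)|}$, because $\ell$ is 1-Lipschitz. Therefore
$$\int(1-\bar p_j)\,d\gamma\le\int u_j\,d\gamma\le2e^{B+B^2/2}\,u_j(\bar X).$$
Averaging over $j$ proves the theorem. ∎

## References

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* 132.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

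Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society, Series B* 34.

Cui, D., Ding, J. and Bi, X. (2026). Structure-aware Transformers for hierarchical authorization in personal AI agents. arXiv:2611.32018.

De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. A. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory* 52.

Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*. arXiv:2307.04191.

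Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Klivans, A. R., O'Donnell, R. and Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Sibson, R. (1969). Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 14.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

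Yagli, S. and Cuff, P. (2019). Exact exponent for soft covering. *IEEE Transactions on Information Theory* 65.

Zhou, M. (2016). Softplus regressions and convex polytopes. arXiv:1608.06383.
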